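# A short proof of Mittag-Leffler convergence for the ψ-Hilfer continuous gradient method with a strongly convex target

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vieira, Rodrigues and Ferreira stated a Mittag-Leffler convergence theorem for the ψ-Hilfer continuous gradient method with a strongly convex target. We prove the convergence, for unbounded ψ, from one Beta integral and a first-contact argument. The inequality printed in their theorem needs a correction: for orders below one, its constant is either infinite or zero, and in the second case it fails unless the minimizer is the origin. Our proof gives a sharp replacement. For order and type below one and unbounded ψ, the same argument yields convergence to the minimizer of least norm for convex $C^1$ targets that attain their minimum. We also treat the limits of the associated discrete methods, assuming that the iterates converge without stalling and that step sizes and orders stay away from zero.

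**Keywords:** Fractional calculus; ψ-Hilfer derivative; Gradient method; Mittag-Leffler convergence; Comparison principle.

**MSC 2010:** 26A33; 34A08; 45D05; 90C25.

## 1 Introduction

Gradient descent is a discretization of the flow $z'=-\theta\nabla f(z)$. Replacing the time derivative by a fractional one gives a method with memory. Hai and Rosenfeld [6] studied this for the ψ-Riemann-Liouville and ψ-Caputo derivatives. Vieira, Rodrigues and Ferreira [12] extended the study to the ψ-Hilfer derivative of Sousa and Oliveira [10], that is, to

$$
{}^{H}D_{a^+}^{\alpha,\mu;\psi}z(t)=-\theta\,\nabla f(z(t)),\qquad I_{a^+}^{1-\gamma;\psi}z(a^+)=z_a,\qquad \gamma=\alpha+\mu(1-\alpha). \tag{1}
$$

Their main convergence result, [12, Thm. 4.3], concerns $\alpha\in\,]0,1]$, $\mu\in[0,1[$ and a $C^2$ function $f$ that is strongly convex with parameter $m_f$. Put $s=\psi(t)-\psi(a)$ and $\lambda=\theta m_f$. The theorem asserts that $z$ converges to the minimizer $y^*$ and that

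$$
\|z(t)-y^*\|^2\le\varphi_a\,s^{\gamma-1}E_{\alpha,\gamma}(-\lambda s^\alpha),\qquad \varphi_a=\tfrac12\,I_{a^+}^{1-\gamma;\psi}\|z-y^*\|^2(a^+). \tag{2}
$$

Inequality (2) is false as printed. For instance, if $\alpha<1$ and $z_a=0$, then $\varphi_a=0$, although $z\not\equiv y^*$ when $y^*\ne0$. What we prove is therefore a corrected theorem (Theorem 4.3). It covers all the parameters of [12] and needs only $f\in C^1$ and strong convexity. For $\gamma<1$ it reads

$$
\|z(t)-y^*\|\le\|z_a\|\,s^{\gamma-1}E_{\alpha,\gamma}(-\lambda s^\alpha)+\|y^*\|\,E_{\alpha,1}(-\lambda s^\alpha), \tag{3}
$$

and equality can hold for all $t$. Convergence follows when ψ is unbounded, a condition left implicit in [12, Thm. 4.3]. Corollary 4.5 recovers the decay rate in (2) for exactly those parameters for which it is valid.

The arguments in [6, 12] combine a fractional chain-rule identity, a convexity inequality, a variation-of-constants formula and the positivity of $E_{\alpha,\alpha}(-x)$. The chain rule presupposes a trajectory that is differentiable and finite at $t=a$. In the Caputo setting, lack of smoothness has been handled by regularizing the kernel (Vergara and Zacher [11]), by discretizing time (Li and Liu [8]), or by characterizing the functions with a continuous Caputo derivative (Cong, Tuan and Trinh [4]). Our proof uses none of these tools. It works directly with the integral equation, and consists of Lemma 3.1, Proposition 3.2 and the single inequality (14).

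Several ingredients are classical. First-contact arguments for fractional inequalities appear in [7] and [4, Sec. 5]. The kernel in Lemma 3.1 is the overshoot density of the stable subordinator (see [1, Ch. III], and [9, §13] for related formulas). Sharp Mittag-Leffler bounds for the norm, rather than its square, were obtained for subdiffusion equations in [11]. The long-time behaviour of Volterra equations with monotone nonlinearities was studied in much greater generality by Clément and Nohel [3]. Our contribution is the short argument, which allows a singular initial value, together with the correction of (2).

Section 2 fixes the notation, and Section 3 proves the comparison principle. Section 4 applies it to the continuous method; the main theorem is in Subsection 4.2 and does not depend on Subsection 4.1. Section 5 treats the discrete methods of [12].

## 2 Fractional derivatives and special functions

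Throughout, $\alpha\in\,]0,1]$, $\mu\in[0,1]$ and $\theta>0$. Thus $\alpha\le\gamma\le1$, and $\gamma<1$ exactly when $\alpha<1$ and $\mu<1$. The function ψ is of class $C^1$ with $\psi'>0$. For $\beta>0$ we write $g_\beta(s)=s^{\beta-1}/\Gamma(\beta)$.

**Definition 2.1** *(cf. [10]) The ψ-fractional integral and the ψ-Hilfer derivative are*

$$
I_{a^+}^{\beta;\psi}z(t)=\int_a^t g_\beta\big(\psi(t)-\psi(r)\big)\,z(r)\,\psi'(r)\,dr,\qquad
{}^{H}D_{a^+}^{\alpha,\mu;\psi}=I_{a^+}^{\gamma-\alpha;\psi}\Big(\frac1{\psi'}\frac d{dt}\Big)I_{a^+}^{1-\gamma;\psi},
$$

*where an integral of order zero is the identity.*

We work in the variable $s=\psi(t)-\psi(a)$, which ranges over an interval $]0,S[$ with $S\le+\infty$. The two operators become $I^\beta u=g_\beta*u$ and $I^{\gamma-\alpha}\frac d{ds}I^{1-\gamma}$. Recall that $g_\beta*g_{\beta'}=g_{\beta+\beta'}$.

Let $\mathcal L$ be the class of functions that are continuous on $]0,S[$ and integrable near $0$. If $p$ is integrable near $0$ and locally bounded on $]0,S[$, then $I^\beta p\in\mathcal L$. To check continuity at $s_0$, split $p$ at $s_0/2$: the first piece meets a smooth kernel, and the second is locally bounded.

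**Definition 2.2** *Let $f\in C^1(\mathbb R^n)$, and put $u(s)=z(t)$ and $G=\theta\nabla f(u)$. We call $z$ a solution of (1) if $u\in\mathcal L$, the function $U=I^{1-\gamma}u$ is locally absolutely continuous on $[0,S[$ with $U(0)=z_a$, and $I^{\gamma-\alpha}U'=-G$ almost everywhere.*

The initial condition is that of [12, Eqn. (7)]. As in [12], the results concern a given solution, and existence is not discussed. For a solution we have $G\in\mathcal L$ and

$$
-I^{1+\alpha}G=I^{1+\gamma}U'=I^\gamma(U-z_a)=I^1(u-z_ag_\gamma).
$$

Differentiating gives

$$
u=z_a\,g_\gamma-I^\alpha G\qquad\text{on }]0,S[. \tag{4}
$$

The Mittag-Leffler function is $E_{\alpha,\beta}(x)=\sum_{j\ge0}x^j/\Gamma(\alpha j+\beta)$. For $\lambda>0$, put

$$
e_\beta(s)=s^{\beta-1}E_{\alpha,\beta}(-\lambda s^\alpha)=\sum_{j\ge0}(-\lambda)^jg_{\beta+j\alpha}(s).
$$

Termwise integration shows that

$$
e_\beta=g_\beta-\lambda I^\alpha e_\beta. \tag{5}
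$$

For $\alpha=1$ we have $e_1(s)=\exp(-\lambda s)$. For $\alpha<1$ we use the standard expansion (see [5, Sec. 4.7])

$$
E_{\alpha,\beta}(-x)=\frac{x^{-1}}{\Gamma(\beta-\alpha)}-\frac{x^{-2}}{\Gamma(\beta-2\alpha)}+O(x^{-3}),\qquad x\to+\infty .
$$

It gives, as $s\to+\infty$,

$$
e_1\asymp s^{-\alpha},\qquad e_\gamma\asymp s^{\gamma-1-\alpha}\ \text{ if }\mu>0,\qquad e_\gamma\asymp s^{-1-\alpha}\ \text{ if }\mu=0, \tag{6}
$$

where $\asymp$ means that the quotient has a finite positive limit. We use (6) only to read off rates of decay.

## 3 Auxiliary results

The first result says that a negative fractional integral stays negative as long as its integrand is non-positive.

**Lemma 3.1** *Let $0<\tau<T<S$ and $c\ge0$. Let $p$ be a real function, integrable near $0$ and locally bounded on $]0,S[$, and put $q=I^\alpha p-c\,g_\gamma$. If $q<0$ on $]0,\tau]$ and $p\le0$ on $[\tau,T]$, then $q(T)<0$.*

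**Proof:** If $\alpha=1$, then $q(T)=q(\tau)+\int_\tau^Tp<0$. Let $\alpha<1$. We may assume that $q=I^\alpha p-c\,g_\alpha$, because for $\gamma>\alpha$ we can replace $(p,c)$ by $(p-c\,g_{\gamma-\alpha},0)$. Consider the positive function

$$
P(r)=\frac{\sin\pi\alpha}{\pi}\Big(\frac{T-\tau}{\tau-r}\Big)^{\alpha}\frac1{T-r},\qquad 0<r<\tau .
$$

For $0\le\sigma<\tau$, the substitution $x=\frac{(r-\sigma)(T-\tau)}{(\tau-r)(T-\sigma)}$ gives

$$
\int_\sigma^\tau P(r)\,g_\alpha(r-\sigma)\,dr=g_\alpha(T-\sigma)\,\frac{\sin\pi\alpha}{\pi}\int_0^{+\infty}\frac{x^{\alpha-1}}{1+x}\,dx=g_\alpha(T-\sigma). \tag{7}
$$

Integrate (7) against $p(\sigma)\,d\sigma$ over $]0,\tau[$, and subtract $c$ times the case $\sigma=0$. Fubini's theorem applies because $g_\alpha(T-\sigma)$ is bounded there. We obtain

$$
q(T)=\int_0^\tau P(r)\,q(r)\,dr+\int_\tau^Tg_\alpha(T-\sigma)\,p(\sigma)\,d\sigma<0 .
$$

■

Next we compare a vector-valued fractional integral with a scalar one.

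**Proposition 3.2** *Let $b\in\mathbb R^n$ and $0<\delta<S$. Let $h,k\in\mathcal L$ take values in $\mathbb R^n$ and $\mathbb R$, respectively, and put*

$$
v=b\,g_\gamma+I^\alpha h,\qquad w=\|b\|\,g_\gamma+I^\alpha k .
$$

*Suppose that, for every $s>\delta$ and every unit vector ξ with $v(s)=\|v(s)\|\,\xi$,*

$$
\|v(s)\|>w(s)\quad\Longrightarrow\quad\langle h(s),\xi\rangle<k(s). \tag{8}
$$

*Then*

$$
\|v(s)\|\le w(s)+g_\alpha(s-\delta)\int_0^\delta\big(\|h\|+|k|+1\big)\,dr,\qquad s>\delta. \tag{9}
$$

*In particular, if (8) holds for all $s>0$, then $\|v\|\le w$.*

**Proof:** Let $H$ equal $\|h\|+|k|+1$ on $]0,\delta]$ and $0$ afterwards, and put $W=w+I^\alpha H$. Then $W>w$ everywhere, and the triangle inequality gives $\|v\|<W$ on $]0,\delta]$.

Suppose that $\|v\|<W$ fails somewhere. By continuity there is a first $T>\delta$ with $\|v(T)\|=W(T)$. Write $v(T)=\|v(T)\|\,\xi$ with $\|\xi\|=1$, and put

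$$
q=\langle v,\xi\rangle-W=I^\alpha p-\big(\|b\|-\langle b,\xi\rangle\big)g_\gamma,\qquad p=\langle h,\xi\rangle-k-H .
$$

Then $q<0$ on $]0,T[$ and $q(T)=0$. By (8) we have $p(T)<0$, so $p<0$ on some interval $[\tau,T]$. Lemma 3.1 now gives $q(T)<0$, a contradiction.

Hence $\|v\|<W$, which implies (9) because $g_\alpha$ is non-increasing. The last assertion follows by letting $\delta\to0$.

■

## 4 Continuous gradient method via the ψ-Hilfer derivative

Let $z$ be a solution of (1), let $y^*$ be a stationary point of $f$, and put $v=u-y^*$. If $\alpha<1$, then $I^\alpha g_{1-\alpha}=1$, and (4) becomes

$$
v=z_a\,g_\gamma+I^\alpha h,\qquad h=-y^*g_{1-\alpha}-G. \tag{10}
$$

To apply Proposition 3.2, it remains to choose $k$.

### 4.1 The convex case

**Theorem 4.1** *Let $\gamma<1$ and $S=+\infty$. Suppose that $f\in C^1$ is convex and attains its minimum. Then every solution of (1) converges to the minimizer $y^*$ of least norm.*

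**Proof:** Fix $\epsilon>0$, and let $K$ be the compact set of unit vectors ξ with $\langle y^*,\xi\rangle\le-\epsilon$. For $\xi\in K$ we have $\|y^*+\epsilon\xi\|<\|y^*\|$, so $y^*+\epsilon\xi$ is not a minimizer. For any unit vector ξ and $\rho\ge\epsilon$, convexity gives

$$
\langle\nabla f(y^*+\rho\xi),\xi\rangle\ge\frac{f(y^*+\epsilon\xi)-f(y^*)}{\epsilon}\ge0 .
$$

On $K$ the middle term is at least some $\eta>0$. Choose δ with $\|y^*\|\,g_{1-\alpha}(\delta)<\theta\eta$.

Take $b=z_a$, $h$ as in (10) and $k=\epsilon\,g_{1-\alpha}$, so that $w=\|z_a\|g_\gamma+\epsilon$. If $s>\delta$ and $v(s)=\rho\xi$ with $\rho>w(s)$, then

$$
k(s)-\langle h(s),\xi\rangle=\big(\epsilon+\langle y^*,\xi\rangle\big)g_{1-\alpha}(s)+\langle G(s),\xi\rangle>0 .
$$

Indeed, for $\xi\notin K$ the first term is positive and the second is non-negative. For $\xi\in K$ the inequality follows from the choice of δ.

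Thus (9) holds. Since $g_\gamma$ and $g_\alpha$ tend to zero, $\limsup_{s\to+\infty}\|v(s)\|\le\epsilon$.

■

This corrects [12, Thm. 4.1], where $y^*$ is an arbitrary stationary point. The bound $Cs^{-\mu(1-\alpha)}$ stated there for $\|v\|^2$ fails in Example 4.4 below when $y^*\ne0$ and $2\alpha<\mu(1-\alpha)$.

### 4.2 The strongly convex case

**Definition 4.2** *(cf. [6]) A function $f\in C^1$ is strongly convex with parameter $m_f>0$ if $f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac{m_f}2\|x-y\|^2$ for all $x,y\in\mathbb R^n$.*

Add this inequality for the pairs $(u,y^*)$ and $(y^*,u)$. With $\lambda=\theta m_f$, we get $\langle G,v\rangle\ge\lambda\|v\|^2$. Since $G=0$ wherever $v=0$, it follows that

$$
\langle G,\xi\rangle\ge\lambda\|v\|\qquad\text{whenever } v=\|v\|\,\xi,\ \ \|\xi\|=1. \tag{11}
$$

**Theorem 4.3** *Let $\alpha\in\,]0,1]$ and $\mu\in[0,1]$. Let $f\in C^1$ be strongly convex with parameter $m_f$ and minimizer $y^*$, and put $\lambda=\theta m_f$. Every solution of (1) satisfies, for $t>a$ and $s=\psi(t)-\psi(a)$,*

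$$
\|z(t)-y^*\|\le\|z_a\|\,e_\gamma(s)+\|y^*\|\,e_1(s)\qquad\text{if }\gamma<1, \tag{12}
$$

$$
\|z(t)-y^*\|\le\|z_a-y^*\|\,e_1(s)\qquad\text{if }\gamma=1. \tag{13}
$$

*If $S=+\infty$, then $z$ converges to $y^*$. The error is $O(s^{-\alpha})$ for $\alpha<1$ and $O(\exp(-\lambda s))$ for $\alpha=1$.*

**Proof:** Let $\gamma<1$, take $b=z_a$ and $h$ as in (10), and let $w$ be the right-hand side of (12). By (5), $w=\|z_a\|g_\gamma+I^\alpha k$ with $k=\|y^*\|g_{1-\alpha}-\lambda w$. At any point where $v=\|v\|\xi$ and $\|v\|>w$, inequality (11) gives

$$
\langle h,\xi\rangle\le\|y^*\|\,g_{1-\alpha}-\lambda\|v\|<k. \tag{14}
$$

Hence $\|v\|\le w$ by Proposition 3.2.

For $\gamma=1$, take $b=z_a-y^*$, $h=-G$, $w=\|b\|e_1$ and $k=-\lambda w$. Then (14) holds without the term in $g_{1-\alpha}$, and (13) follows. The rates come from (6) and, for $\alpha=1$, from $e_1(s)=\exp(-\lambda s)$.

■

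The bounds cannot be improved.

**Example 4.4** Let $f(x)=\frac{m_f}2\|x-y^*\|^2$. A termwise computation shows that

$$
u=y^*+z_a\,e_\gamma-y^*e_1
$$

solves (1). It gives equality in (13). It also gives equality in (12) whenever $z_a$ and $-y^*$ are non-negative multiples of the same vector. If $\gamma<1$, $S=+\infty$ and $y^*\ne0$, then $\|u-y^*\|\asymp s^{-\alpha}$ for every $z_a$, by (6). Taking $z_a=0\ne y^*$ and $S$ small shows that convergence can fail for bounded ψ.

We can now determine how much of (2) is true.

**Corollary 4.5** *Assume the hypotheses of Theorem 4.3, and let $\mu<1$.*

*(i) If $\alpha=1$, then (2) holds with $2\varphi_a$ in place of $\varphi_a$. The factor $2$ is necessary unless $z_a=y^*$.*

*(ii) Let $\alpha<1$. If $z_a\ne0$, then $\varphi_a=+\infty$. If $z_a=0$, then $\varphi_a=0$, and (2) holds if and only if $y^*=0$.*

*(iii) Let $\alpha<1$ and $S=+\infty$. The rate $\|z-y^*\|^2=O(e_\gamma(s))$ as $s\to+\infty$ holds if $y^*=0$, and also if $\mu>0$ and $\alpha+\gamma\ge1$. In all other cases it fails in Example 4.4.*

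**Proof:** (i) Here $2\varphi_a=\|z_a-y^*\|^2$. Square (13) for the first claim, and let $s\to0$ for the second.

(ii) The Cauchy-Schwarz inequality gives $\|I^{1-\gamma}v\|^2\le g_{2-\gamma}\cdot I^{1-\gamma}\|v\|^2$. As $s\to0$, the left-hand side tends to $\|z_a\|^2$ while $g_{2-\gamma}\to0$. So $\varphi_a=+\infty$ if $z_a\neq0$.

If $z_a=0$, then $v$ is bounded near $0$ by (12). Hence $\varphi_a=0$, and (2) says that $u\equiv y^*$. By (4) this forces $y^*=0$. Conversely, if $y^*=0$, then (12) gives $u\equiv0$.

(iii) Since $e_\gamma^2=O(e_\gamma)$, estimate (12) gives the rate if $y^*=0$ or $e_1^2=O(e_\gamma)$. By (6), the latter holds exactly when $\mu>0$ and $\alpha+\gamma\ge1$. In Example 4.4 with $y^*\ne0$ we have $\|v\|^2\asymp e_1^2$.

■

The reason for the second term in (12) is that, for $\gamma<1$, the ψ-Hilfer derivative of a nonzero constant does not vanish. The corresponding term is present in [12, Eqn. (19)] but is omitted in [12, Eqn. (27)].

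### 4.3 Convergence at an exponential rate

Equation (4) also gives [12, Thm. 4.4] directly, and without convexity.

**Theorem 4.6** *Let $\gamma<1$ and $S=+\infty$, and let $\nabla f$ be Lipschitz. If a solution of (1) converges to a stationary point $y^*$ at the rate $O(\exp(-\omega\psi(t)))$ with $\omega>0$, then $y^*=0$.*

**Proof:** The function $G$ is integrable near $0$ and decays exponentially. Splitting the integral in (4) at $s/2$, we get

$$
\|u(s)\|\le\|z_a\|\,g_\gamma(s)+g_\alpha(s/2)\int_0^{+\infty}\|G\|\,dr+g_{1+\alpha}(s/2)\sup_{r\ge s/2}\|G(r)\| .
$$

All three terms tend to zero, so $y^*=0$.

■

## 5 ψ-Hilfer fractional gradient method

Following [2, 14], the discrete methods of [12] take the previous iterate as the lower limit of the derivative. Let $X_k\in J^n$, where $J$ is the interval on which ψ is defined, and let Ψ apply ψ to each coordinate. Fix one coordinate. Denote its value in $X_k$ by $x_k$ and the corresponding partial derivative by $\partial$, and put $\Delta_k=\psi(x_k)-\psi(x_{k-1})$.

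The *truncated method* [12, Eqns. (53), (72), (75)] updates each coordinate by

$$
x_{k+1}=x_k-\theta_k\,\frac{\partial f(\Psi(X_{k-1}))}{\Gamma(2-\alpha_k)}\,|\Delta_k|^{1-\alpha_k},\qquad \alpha_k\in\,]0,1]. \tag{15}
$$

The *series method* [12, Eqns. (45), (63), (64)], once the Taylor series in the other variables is summed, is

$$
x_{k+1}=x_k-\theta\sum_{p\ge p_0}\frac{\partial^pf(Y_k)}{\Gamma(p+1-\alpha)}\,\Delta_k^{p}\,\Delta_k^{-\alpha}. \tag{16}
$$

Here $Y_k$ is $\Psi(X_k)$ with the chosen coordinate replaced by $\psi(x_{k-1})$. The first index is $p_0=1$ if $\gamma=1$, and $p_0=0$ otherwise. For $\Delta_k<0$, any convention with $|\Delta_k^{-\alpha}|=|\Delta_k|^{-\alpha}$ may be used.

Theorems 5.1–5.5 of [12] state that a convergent sequence of iterates converges to the minimum point. A restriction is needed, because the iteration can stall. Take $f(x)=(x-1)^2$, $\psi(x)=x$ and a constant order $\alpha<1$. Then (15) with $(x_0,x_1)=(1,2)$ stays at $2$, and (16) with $\mu=1$ and $(x_0,x_1)=(0,2-\alpha)$ stays at $2-\alpha$.

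**Theorem 5.1** *Suppose that $X_k\to X\in J^n$ and that no coordinate has the same value in two consecutive iterates. For (15), assume that $f\in C^1$, $\inf\theta_k>0$ and $\inf\alpha_k>0$, and put $p_0=1$. For (16), assume that $f$ is analytic near $\Psi(X)$.*

*(i) If $p_0=1$, then $\nabla f(\Psi(X))=0$. In particular, $X$ minimizes $f\circ\Psi$ if $f$ is convex.*

*(ii) If $p_0=0$, then $f(\Psi(X))=0$. In particular, $X$ minimizes $f\circ\Psi$ if $f\ge0$.*

**Proof:** Put $d_k=|x_k-x_{k-1}|$, and for (16) put $\theta_k=\theta$ and $\alpha_k=\alpha$. Both methods satisfy

$$
d_{k+1}=\frac{\theta_k\,|A_k|}{\Gamma(p_0+1-\alpha_k)}\,|\Delta_k|^{p_0-\alpha_k},\qquad\text{where }A_k\to\partial^{p_0}f(\Psi(X)).
$$

For (15) this follows from continuity. For (16), analyticity gives $|\partial^pf(Y_k)|\le p!\,M^{p+1}$ for some $M$ and all large $k$, so the terms with $p>p_0$ contribute $O(|\Delta_k|)$ to $A_k$.

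Since $0<d_k\to0$, we have $d_{k+1}\le d_k$ for infinitely many $k$. Along these indices,

$$
|A_k|\le\frac{\Gamma(p_0+1-\alpha_k)}{\theta_k}\,\frac{d_k}{|\Delta_k|}\,|\Delta_k|^{1-p_0+\alpha_k}\longrightarrow0,
$$

because $|\Delta_k|/d_k\to\psi'(\lim x_k)>0$. Hence $\partial^{p_0}f(\Psi(X))=0$ for every coordinate.

■

The underlying idea, that the steps cannot shrink near a non-stationary point, is that of [14] and [12]; see [13] for objections to the estimates in [14]. The line search of [12, Thm. 5.5] is covered only when its step sizes stay away from zero.

## 6 Conclusions

The convergence of the ψ-Hilfer continuous gradient method rests on the positivity of the kernel in (7). For strongly convex $C^1$ targets, a first-contact argument turns this into a sharp Mittag-Leffler bound, with no chain rule and no differentiability assumption on the trajectory. For $\gamma<1$ the bound must contain a term proportional to $\|y^*\|$, which (2) lacks. For $\gamma<1$ and unbounded ψ, the same comparison principle shows that the method selects the minimizer of least norm of a convex $C^1$ target, whenever a minimizer exists.
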